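# The exact cost of mixing density estimation strategies under a general divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2000) combined countably many density estimation strategies into one whose Kullback–Leibler risk is at most $r+\kappa$. Here $r$ is the average cumulative risk of any strategy in the list, and $\kappa=\log(1/\pi)/(n+1)$ is determined by its weight $\pi$. We find what replaces $r+\kappa$ under every $\phi$-divergence with $\phi(0)<\infty$. It is a concave function $\Gamma_\phi(r,\kappa)$, given by a variational problem in two real random variables. Every plane above $\Gamma_\phi$ yields a finite-sample risk bound, no other plane does, and $\Gamma_\phi$ is the exact limit of a minimax risk. We compute it in closed form for the power divergences of order at most one. For $M$ candidates and leading constant 2, the best remainder is asymptotically $(\log M/2n)^{1/2}$ in total variation and $\frac32(\log M/2n)^{2/3}$ in squared Hellinger distance, when $\log n\ll\log M\ll n$.

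*Key words and phrases.* Density estimation, aggregation, $\phi$-divergence, oracle inequality, exact minimax risk.

## 1. Introduction

A user with many density estimation procedures would like one procedure that does nearly as well as the best of them. Theorem 1 of Yang (2000) provides one under Kullback–Leibler (K-L) loss, with no assumption on the procedures or the density. It builds on Barron (1987), and Catoni (1997) independently obtained a related result. Lecué (2006) showed that its remainder, of order $\log M/n$ for $M$ candidates, is optimal up to a constant factor. High-probability K-L bounds are studied by Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026).

The K-L bound is empty if every candidate misses part of the support of the true density, however small that part is. This is one reason to consider other losses. For squared Hellinger loss, Birgé (2006) and Baraud, Birgé and Sart (2017) obtain bounds that hold up to constant factors. For total variation, the estimator of Yatracos (1985) has leading constant 3. Bousquet, Kane and Moran (2019) lowered this to 2, which is optimal by a construction of Chan, Diakonikolas, Servedio and Sun (2014), and asked about other divergences. After Bousquet, Braverman, Efremenko, Kol and Moran (2021), the constant 2 was obtained with a high-probability remainder of order $\sqrt{\log M/n}$ by Kale, Shaeiri and Talwar (2026) and by Aamand, Aliakbarpour, Chen, Silwal, Stevens and Zou (2026).

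These results give a leading constant or the order of a remainder. We determine the risk itself, as a joint function of the error $r$ of a candidate and its complexity $\kappa$ per observation. The best leading constant describes only the edge $\kappa\downarrow0$ of this function. The whole function gives the smallest remainder for each leading constant, and so identifies all inequalities of Yang's form that hold for a given divergence. Our bounds are in expectation. The upper bounds hold at every sample size, and the lower bounds match them asymptotically.

Several ingredients come from earlier work. Telescoping the weights and averaging over sample sizes are due to Barron, Catoni and Yang. Choosing a forecast against which a weighted family of bets cannot gain is the principle of defensive forecasting [Vovk, Takemura and Shafer (2005)]. The two 2026 papers on total variation also use multiplicative weights on tests. We avoid a fixed point by averaging along an orbit, a multiplicative version of a device of Zhang, Anagnostides, Farina and Sandholm (2024). The update in Section 2.2 is the Soft-Bayes rule of Orseau, Lattimore and Legg (2017). Our lower bound joins the birthday argument used for total variation with Arimoto's (1973) converse to the coding theorem.

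### 1.1. Notation

The observations $X_1,X_2,\ldots$ are i.i.d. with density $f$ with respect to a $\sigma$-finite measure $\mu$. A strategy $\delta$ is a sequence of jointly measurable density estimators $\hat f_{\delta,i}$, $i\ge0$, where $\hat f_{\delta,i}$ uses $X_1,\ldots,X_i$.

Throughout, $\phi:[0,\infty)\to[0,\infty)$ is convex and continuous, with $\phi(1)=0$ and right derivative $\phi'$. Put $\phi_\infty=\lim_{y\to\infty}\phi(y)/y$ and

$$\Phi(y,z)=z\phi(y/z),\qquad \Phi(y,0)=y\phi_\infty,\qquad D_\phi(f\|g)=\int\Phi(f,g)\,d\mu,$$

with $0\cdot\infty=0$. The function $\Phi$ is convex and positively homogeneous. The divergence is *bounded* if $\|\phi\|=\phi(0)+\phi_\infty$ is finite, and then $D_\phi\le\|\phi\|$. The individual and average cumulative risks are

$$R_\phi(f;n;\delta)=ED_\phi(f\|\hat f_{\delta,n}),\qquad R_{\phi,\rm seq}(f;n;\delta)=\frac1{n+1}\sum_{i=0}^nR_\phi(f;i;\delta).$$

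Total variation corresponds to $\phi(y)=|y-1|/2$. The power divergences correspond to

$$\phi_\alpha(y)=\frac{\alpha y+\beta-y^\alpha}{\beta}\quad(0<\alpha<1,\ \beta=1-\alpha),\qquad\phi_1(y)=y\log y-y+1.$$

We use the subscripts TV and $\alpha$ for these. Thus $D_1$ is the K-L divergence and $D_{1/2}(f\|g)=\int(\sqrt f-\sqrt g)^2d\mu$.

Section 2 constructs the combined strategies, and Section 3 shows that their bounds cannot be improved. Section 4 evaluates the bounds for particular losses. All proofs are in Section 5.

## 2. Adaptation with respect to strategies

Call $(Y,Z)$ a *pair* if $Y$ and $Z$ are positive random variables with finitely many values and $EY=EZ=1$. With $P=E(Y\mid Z)$, put

$$r(Y,Z)=E\Phi(Y,Z),\qquad\kappa(Y,Z)=E(P\log P).$$

For $r,\kappa>0$ define

$$\Gamma_\phi(r,\kappa)=\sup\{E\phi(Y):\ r(Y,Z)\le r,\ \kappa(Y,Z)\le\kappa\}.\tag{1}$$

One may think of $Y$ and $Z$ as the ratios of the true density and of a candidate to the current estimate. Then $\kappa(Y,Z)$ measures the evidence against the estimate that one observation reveals through the candidate.

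As functions of the law of the pair, $E\phi(Y)$ and $r(Y,Z)$ are linear, and $\kappa(Y,Z)$ is convex by the log-sum inequality. Hence $\Gamma_\phi$ is concave. It is also nonnegative and nondecreasing, and it is either finite and continuous or identically infinite.

Call $(C,K,B)$, with $C,K>0$ and $B\ge0$, *admissible* for $\phi$ if $\Gamma_\phi(r,\kappa)\le Cr+K\kappa+B$ for all $r,\kappa>0$. Taking supporting planes, and slightly increasing any zero slope, gives

$$\Gamma_\phi(r,\kappa)=\inf\{Cr+K\kappa+B:\ (C,K,B)\text{ admissible}\}.\tag{2}$$

### 2.1. Adaptation under a general divergence

The recipe replaces the likelihood ratio in Bayes' rule by a suitable function of it.

**Lemma 1.** *Let $(C,K,B)$ be admissible for $\phi$, and let $\varepsilon>0$. There are $c<\infty$ and a nondecreasing function $\theta$ on $[0,\infty)$, with $1\le\theta(z)\le1+cz$, such that for all densities $f,g$ and all positive densities $q$,*

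$$D_\phi(f\|q)\le CD_\phi(f\|g)+B+\varepsilon+K\int f\log\frac{\theta(g/q)}{\int q\,\theta(g/q)\,d\mu}\,d\mu.\tag{3}$$

Let $\{\delta_k\}$ be a countable list of strategies, with repetitions allowed, and let the weights $\pi_k>0$ satisfy $\sum\pi_k\le1$. Attach to each $k$ a function $\phi_k$ and a triple $(C_k,K_k,B_k)$ admissible for it. Assume that only finitely many different quadruples $(\phi_k,C_k,K_k,B_k)$ occur.

Fix $\tau>0$ and a positive density $g_0$. Put $\varepsilon_i=2^{-i-1}\tau/(1+\max_kK_k)$ and $W_{k,0}=\pi_k$. After $i$ observations, proceed as follows.

1. Put $g_k=\hat f_{\delta_k,i}$ and $w_k=W_{k,i}/\sum_lW_{l,i}$. On the null set where $\sum w_kg_k=\infty$, set every $g_k$ in the list to zero. Take $\theta_k$ from Lemma 1 with $\varepsilon=\varepsilon_i$ and a common constant $c=c_i$. Choose an integer $m$ with $(1+2cm)^{1/m}\le e^{\varepsilon_i}$.

2. Start from $q^{(0)}=\frac12(g_0+\sum w_kg_k)$. For $0\le t<m$, put
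$$u_k^{(t)}=\frac{\theta_k(g_k/q^{(t)})}{\int q^{(t)}\theta_k(g_k/q^{(t)})\,d\mu},\qquad q^{(t+1)}=q^{(t)}\sum_kw_ku_k^{(t)}.$$

3. Output $q_i=m^{-1}\sum_{t<m}q^{(t)}$. Put $u_{k,i}=\prod_{t<m}(u_k^{(t)})^{1/m}$ and $W_{k,i+1}=W_{k,i}\,u_{k,i}(X_{i+1})$.

Let $\delta^*_{\rm seq}$ be the strategy that outputs $q_n$, and $\delta^*$ the one that outputs $(n+1)^{-1}\sum_{i\le n}q_i$.

**Theorem 1.** *For every density $f$, every $n\ge0$ and every $k$,*

$$R_{\phi_k}(f;n;\delta^*)\le R_{\phi_k,\rm seq}(f;n;\delta^*_{\rm seq})\le C_kR_{\phi_k,\rm seq}(f;n;\delta_k)+B_k+\frac{K_k\log(1/\pi_k)+\tau}{n+1}.\tag{4}$$

**Remarks.** (i) For K-L loss, $(1,1,0)$ is admissible by Theorem 4. This case of (4) is Yang's Theorem 1, up to the arbitrarily small $\tau$. By Theorem 3, admissibility is also necessary for a bound of this form.

(ii) Listing a strategy several times gives bounds under several losses for the same estimator.

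(iii) The proof conditions on the past at each step. The second inequality in (4) therefore holds for dependent data, with $f$ replaced at step $i$ by the conditional density of $X_{i+1}$.

For bounded divergences we can pass from planes to $\Gamma_\phi$ itself. Define the remainder belonging to a leading constant $C>0$ by

$$\Delta_\phi(C,\kappa)=\sup_{r>0}\{\Gamma_\phi(r,\kappa)-Cr\}.$$

**Corollary 1.** *Let $D_\phi$ be bounded and $\tau>0$. Let $\{\delta_j\}$ be countably many strategies with weights $\pi_j\in(0,1)$, $\sum\pi_j\le1$. Write $r_j=R_{\phi,\rm seq}(f;n;\delta_j)$. For each $C>0$ there is a strategy $\delta^*$ such that, for all $f$ and $n$,*

$$R_\phi(f;n;\delta^*)\le\inf_j\left\{Cr_j+\Delta_\phi\Big(C,\frac{\log(1/\pi_j)}{n+1}\Big)\right\}+\frac\tau{n+1}.\tag{5}$$

*There is also a strategy $\delta^{**}$ such that, for all $f$ and $n$,*

$$R_\phi(f;n;\delta^{**})\le\inf_j\Gamma_\phi\Big(r_j+\frac1{n+1},\ \frac{\log(1/\pi_j)+2\log(2+(n+1)r_j)}{n+1}\Big)+\frac\tau{n+1}.\tag{6}$$

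### 2.2. Adaptation under power divergences

The general recipe may be expensive to compute. For power divergences, a simple mixture serves every $\alpha$ at once and needs no $\tau$. Let $\sum\pi_j=1$ and fix $0<\eta<1$. Put $w_{j,0}=\pi_j$ and

$$q_i=\sum_jw_{j,i}\hat f_{\delta_j,i},\qquad w_{j,i+1}=w_{j,i}\Big(1-\eta+\eta\,\frac{\hat f_{\delta_j,i}(X_{i+1})}{q_i(X_{i+1})}\Big),$$

with $0/0=1$. Define $\delta^\eta_{\rm seq}$ and $\delta^\eta$ from the $q_i$ as before, and let

$$C_\alpha(\eta)=1+\frac{1-\alpha}{\alpha\eta}\log\frac1{1-\eta}.$$

**Theorem 2.** *For all $f$, all $n\ge0$ and all $0<\alpha\le1$,*

$$R_\alpha(f;n;\delta^\eta)\le R_{\alpha,\rm seq}(f;n;\delta^\eta_{\rm seq})\le\inf_j\left\{C_\alpha(\eta)R_{\alpha,\rm seq}(f;n;\delta_j)+\frac{\log(1/\pi_j)}{\eta(n+1)}\right\}.\tag{7}$$

Yang's recipe and bound are the endpoint $\alpha=\eta=1$. For every $\alpha<1$ and every $\eta<1$, Theorem 5 shows that neither constant in (7) can be lowered without raising the other.

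## 3. Minimax risk over function classes

Say that a class $\mathscr F$ is *covered by $M$ balls of radius $r$* if there are densities $g_1,\ldots,g_M$ with $\min_jD_\phi(f\|g_j)\le r$ for every $f\in\mathscr F$. Define

$$V_\phi(n,M,r)=\sup_{\mathscr F}\ \inf_{\hat f}\ \sup_{f\in\mathscr F}ED_\phi(f\|\hat f).$$

Here $\mathscr F$ ranges over all such classes of Lebesgue densities on $[0,1]$, and $\hat f$ over all density estimators based on $n$ observations.

**Theorem 3.** *For all $n\ge0$, $M\ge2$ and $r>0$,*

$$V_\phi(n,M,r)\le\Gamma_\phi\Big(r,\frac{\log M}{n+1}\Big).\tag{8}$$

*If $n^{-1}\log M_n\to\kappa\in(0,\infty)$, then*

$$\lim_{n\to\infty}V_\phi(n,M_n,r)=\Gamma_\phi(r,\kappa).\tag{9}$$

*Consequently, for fixed $\phi$, $(C,K,B)$ and $\tau$, the individual risk bound in (4) is attainable for every weighted list of strategies if and only if $(C,K,B)$ is admissible.*

The bound (8) holds on any sample space. For K-L loss it is the covering bound of Yang and Barron (1999). By (9), no smaller continuous function of $r$ and $\log M/(n+1)$ can replace $\Gamma_\phi$.

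## 4. Illustrations

Let $\mathrm{kl}(\rho\|\sigma)$ be the K-L divergence between Bernoulli laws. For $0<\rho\le1$ and $\kappa>0$, let $\sigma(\rho,\kappa)$ be the root of $\mathrm{kl}(\rho\|\sigma)=\kappa$ in $(0,\rho)$. It increases with $\rho$.

**Theorem 4.** *We have $\Gamma_1(r,\kappa)=r+\kappa$ and $\Gamma_{\rm TV}(r,\kappa)\le2r+\sqrt{\kappa/2}$. For $0<\alpha<1$ and $r<1/\beta$,*

$$\Gamma_\alpha(r,\kappa)=\frac{1-\rho^\alpha\sigma(\rho,\kappa)^\beta}{\beta},\qquad\rho=(1-\beta r)^{1/\alpha}.\tag{10}$$

*For $r\ge1/\beta$, $\Gamma_\alpha(r,\kappa)=1/\beta$.*

The constants remain sharp when $M$ grows subexponentially. For a bounded divergence, define the minimax remainder on $[0,1]$ by

$$\mathscr E_\phi(C)=\sup_{g_1,\ldots,g_M}\inf_{\hat f}\sup_f\Big\{ED_\phi(f\|\hat f)-C\min_jD_\phi(f\|g_j)\Big\}.$$

**Theorem 5.** *Let $M\to\infty$ and $\kappa=n^{-1}\log M\to0$.*

1. *In total variation, $\mathscr E_{\rm TV}(2)\sim(\kappa/2)^{1/2}$.*
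2. *For fixed $\alpha,\eta\in(0,1)$, $\mathscr E_\alpha(C_\alpha(\eta))\sim\kappa/\eta$.*
3. *If also $\log M/\log n\to\infty$, then $\mathscr E_{1/2}(2)\sim\frac32(\kappa/2)^{2/3}$.*
4. *For $0<C<2$, $\liminf\mathscr E_{1/2}(C)\ge(2-C)^2/2$.*

As $\eta$ runs over $(0,1)$, $C_{1/2}(\eta)$ increases from 2 to $\infty$. Squared Hellinger loss therefore has three regimes. Above $C=2$ the remainder has the same order as under K-L loss, at $C=2$ it has order $(\log M/n)^{2/3}$, and below $C=2$ it does not vanish.

## 5. Proofs of the results

**Proof of Lemma 1.** For $u,v>0$, let $S(u,v)$ be the supremum of

$$E\phi(Y)-CE\Phi(Y,Z)-KE\phi_1(E(Y\mid Z))$$

over positive, finitely valued $Y,Z$ with $EY=u$ and $EZ=v$. This expression is concave in the law of $(Y,Z)$, so $S$ is concave. Also $S>-\infty$, and $S(1,1)\le B$ by admissibility. Since $(1,1)$ is an interior point, $S$ is finite, and there are real $a,b$ with $S(u,v)\le B+a(u-1)+b(v-1)$.

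For $z>0$, put

$$G_z(y)=K^{-1}\{\phi(y)-C\Phi(y,z)-B-a(y-1)-b(z-1)\}.$$

Taking $Z\equiv z$ gives $EG_z(Y)\le\phi_1(EY)$. Thus the concave envelope of $G_z$ lies below the convex function $\phi_1$ on $(0,\infty)$, and some affine function $sy+s_0$ lies between them. Evaluating at $y=e^s$ gives $s_0\le1-e^s$. Therefore

$$H_z(s)=\sup_{y>0}\{G_z(y)-sy\}+e^s-1$$

is nonpositive for some $s$. The function $H_z$ is lower semicontinuous, strictly convex where finite, and at least $G_z(1)-s+e^s-1$. It has a unique minimizer $s(z)$, and $H_z(s(z))\le0$.

We show that $s(z)$ is nondecreasing, by the argument of Topkis (1978). For $z<z'$, the function $G_{z'}-G_z$ is nondecreasing, since its right derivative is $(C/K)\{\phi'(y/z)-\phi'(y/z')\}\ge0$. For $s<s'$ and any $y,y'>0$, it follows that

$$G_z(y)-sy+G_{z'}(y')-s'y'\le G_z(y\wedge y')-s'(y\wedge y')+G_{z'}(y\vee y')-s(y\vee y').$$

Indeed, for $y\le y'$ this says $(s'-s)(y'-y)\ge0$, and for $y>y'$ it is the monotonicity just noted. Hence

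$$H_z(s)+H_{z'}(s')\le H_z(s')+H_{z'}(s).$$

If $s(z')<s(z)$, the choice $s=s(z')$, $s'=s(z)$ contradicts the uniqueness of the minimizers.

Put $\theta_0(z)=e^{s(z)}$. By continuity at $y=0$, we have for all $y\ge0$ and $z>0$

$$G_z(y)\le y\log\theta_0(z)-\theta_0(z)+1.$$

At $y=0$ this bounds $\theta_0(z)$ by $1-G_z(0)$, which is affine in $z$. Choose $z_0>0$ with $z_0(C\phi(0)+|b|)\le\varepsilon$, and put $\theta_1(z)=\theta_0(z\vee z_0)$. Then $\theta=\theta_1/\theta_1(0)$ satisfies $1\le\theta(z)\le1+cz$ for some $c$.

For $0\le z<z_0$, subadditivity gives $\Phi(y,z_0)\le\Phi(y,z)+z_0\phi(0)$. Consequently, for all $y,z\ge0$,

$$\phi(y)\le C\Phi(y,z)+B+\varepsilon+a(y-1)+b(z-1)+K\{y\log\theta_1(z)-\theta_1(z)+1\}.$$

Substitute $y=f/q$ and $z=g/q$, and integrate against $q\,d\mu$. The terms in $a$ and $b$ vanish. Applying $1-x\le-\log x$ to $x=\int q\,\theta_1(g/q)\,d\mu$ gives (3). □

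**Proof of Theorem 1.** Fix a step $i$. All functions in the recipe are jointly measurable, and each $q^{(t)}$ is a positive density. The normalizing integrals lie in $[1,1+c]$, so

$$\frac1{1+c}\le u_k^{(t)}\le1+\frac{cg_k}{q^{(t)}}.$$

Thus $q^{(t+1)}\le q^{(t)}+2cq^{(0)}$, and $q^{(m)}\le(1+2cm)q^{(0)}$. By Hölder's inequality, at every point,

$$\sum_kw_ku_{k,i}\le\prod_{t<m}\Big(\sum_kw_ku_k^{(t)}\Big)^{1/m}=\Big(\frac{q^{(m)}}{q^{(0)}}\Big)^{1/m}\le e^{\varepsilon_i}.$$

Hence $\sum_kW_{k,n+1}\le\exp(\sum_i\varepsilon_i)$. Keeping a single term gives

$$\sum_{i=0}^n\log u_{k,i}(X_{i+1})\le\log(1/\pi_k)+\sum_i\varepsilon_i.\tag{11}$$

Each summand is bounded below by a constant, so each is integrable.

Next apply (3) with $q=q^{(t)}$ and average over $t$. Convexity gives

$$D_{\phi_k}(f\|q_i)\le C_kD_{\phi_k}(f\|\hat f_{\delta_k,i})+B_k+\varepsilon_i+K_kE\{\log u_{k,i}(X_{i+1})\mid X_1,\ldots,X_i\}.$$

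Take expectations, sum over $i$, and use (11) and $(1+K_k)\sum_i\varepsilon_i\le\tau$. This proves the second inequality in (4). The first follows from convexity. □

**Proof of Corollary 1.** We construct the estimator separately for each $n$. Put $N=n+1$.

Let $Y=Z$ equal $\gamma+(1-\gamma)/\gamma$ with probability $\gamma$, and $\gamma$ otherwise. Then $r(Y,Z)=0$, and $E\phi(Y)\to\|\phi\|$ as $\gamma\to0$. So, as $\kappa\to\infty$, $\Gamma_\phi(r,\kappa)\to\|\phi\|$ uniformly in $r$, and $\Delta_\phi(C,\kappa)\to\|\phi\|$. Outside a finite set of indices $j$ not depending on $f$, the claimed bounds exceed $\|\phi\|$. Discard those trivial indices.

The function $\Delta_\phi(C,\cdot)$ is concave, nonnegative and nondecreasing. For each remaining $j$, take a supporting line $K_j\kappa+B_j$ at $\kappa=N^{-1}\log(1/\pi_j)$. If $K_j=0$, raise it slightly, at a cost of at most $\tau/(2N)$ at that point. Then $(C,K_j,B_j)$ is admissible, and Theorem 1 with $\tau/2$ gives (5).

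For (6), list each remaining $\delta_j$ once for every integer $1\le l\le N\|\phi\|+1$, with weight $\pi_j/\{l(l+1)\}$. By (2), we can attach to this entry an admissible plane within $\tau/(2N)$ of $\Gamma_\phi$ at the point

$$\big(l/N,\ N^{-1}\log\{l(l+1)/\pi_j\}\big).$$

Apply Theorem 1 with $\tau/2$, and use the entry $l=\lfloor Nr_j\rfloor+1$. □

**Proof of Theorem 2.** Write $C=C_\alpha(\eta)$. We claim that for $y,z\ge0$,

$$\phi_\alpha(y)\le C\Phi_\alpha(y,z)+\frac y\eta\log(1-\eta+\eta z)-(z-1).\tag{12}$$

For $\alpha=1$ this follows from $\eta\log z\le\log(1-\eta+\eta z)$. For $\alpha<1$, put

$$A(z)=\frac1\eta\log\Big(1+\frac{\eta z}{1-\eta}\Big),\qquad\lambda=A(1),$$

so that $C=1+\beta\lambda/\alpha$. Then (12) rearranges to

$$y^\alpha(Cz^\beta-1)/\beta\le\{\alpha yA(z)+\beta\lambda z\}/\alpha.$$

This is clear for $z=0$. For $z>0$, the arithmetic–geometric mean inequality reduces it to

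$$F(z):=A(z)^\alpha\lambda^\beta/\alpha-(C-z^{-\beta})/\beta\ge0.$$

We have $F(1)=0$ and

$$z^{1+\beta}F'(z)=\frac z{1-\eta+\eta z}\Big(\frac{\lambda z}{A(z)}\Big)^\beta-1.$$

Both factors on the right equal 1 at $z=1$. Both are increasing, the second because $A$ is concave and $A(0)=0$. So $F$ is minimized at 1, which proves (12).

Put $y=f/q_i$ and $z=\hat f_{\delta_j,i}/q_i$ in (12), and integrate against $q_i\,d\mu$ over $\{q_i>0\}$. On $\{q_i=0\}$ all candidates vanish, the weights do not move, and $\Phi_\alpha(f,0)\le C\Phi_\alpha(f,0)$. Therefore

$$D_\alpha(f\|q_i)\le CD_\alpha(f\|\hat f_{\delta_j,i})+\eta^{-1}E\{\log(w_{j,i+1}/w_{j,i})\mid X_1,\ldots,X_i\}.$$

The weights always sum to one, so the logarithms telescope to at most $\log(1/\pi_j)$. Taking expectations and using convexity gives (7). □

The lower bounds rest on the next lemma. For a pair $(Y,Z)$, let $\nu_y=\Pr(Y=y)$ and $\lambda_y=\phi(y)-y\phi'(y)$. With $y$ ranging over the values of $Y$, put

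$$c_0=\max_y|\lambda_y|+\max_y|\phi'(y)|\cdot\max_yy,\qquad c_1=\Big(\sum_y\nu_y^{-1}\Big)^{1/2},\qquad d(Y)=\inf_{h\ge0}E\Phi(Y,h).$$

**Lemma 2.** *Let $s>0$, $0<t\le1$ and $\omega=\{M^{-s}(1-t+tEP^{1+s})^n\}^{1/(1+s)}$. Then*

$$V_\phi(n,M,t\,r(Y,Z))\ge t(1-c_1\sqrt\omega)\,d(Y).\tag{13}$$

*If $t=1$, then also*

$$V_\phi(n,M,r(Y,Z))\ge E\phi(Y)-c_1\sqrt\omega\,\{E\phi(Y)+c_0\}.\tag{14}$$

**Proof.** Fix an integer $m>n^2$. Let a sample point be $x=(b,z_1,\ldots,z_M,l,u)$. Under $\mu$ the coordinates are independent: $b$ is Bernoulli$(t)$, each $z_j$ has the law of $Z$, the label $l$ is uniform on $\{1,\ldots,m\}$, and $u$ is uniform on $[0,1)$. This space is a finite union of intervals. After rescaling them, it is $[0,1]$ with Lebesgue measure, up to a null set.

Let $y(z,\cdot)$ be a function of period one whose law on $[0,1)$ is that of $Y$ given $Z=z$. Draw $J$ uniformly from $\{1,\ldots,M\}$ and $U_1,\ldots,U_m$ uniformly from $[0,1)$, all independently. On $\{b=0\}$ put $f=g_j=1$. On $\{b=1\}$ put

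$$g_j(x)=z_j,\qquad f(x)=y(z_J,u+U_l).$$

These are densities, and $D_\phi(f\|g_J)=t\,r(Y,Z)$ always. It suffices to bound the Bayes risk from below.

The $n$ observed labels are i.i.d. uniform and independent of $(J,U_1,\ldots,U_m)$. They are distinct with probability at least $1-n^2/m$. Condition on distinct labels. Integrating out the shifts, the likelihood of $J=j$ is

$$\Lambda_j=\prod_{i:\,b_i=1}E(Y\mid Z=z_{ij}).$$

The posterior probability of $J=j$ is thus $w_j=\Lambda_j/\sum_k\Lambda_k$. Let $E_0$ denote expectation when the data are drawn from $\mu$. Then

$$E\sum_jw_j^2\le E\max_jw_j=M^{-1}E_0\max_j\Lambda_j\le M^{-1}\big(ME_0\Lambda_1^{1+s}\big)^{1/(1+s)}=\omega.\tag{15}$$

Consider a point $x$ with $b=1$ whose label was not observed. Its shift is independent of $J$ and the data. The posterior probability that $f(x)=y$ is therefore

$$\hat\nu_y=\sum_jw_j\Pr(Y=y\mid Z=z_j).$$

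For fixed data, and with $z_1,\ldots,z_M$ distributed as under $\mu$, this has mean $\nu_y$ and variance at most $\nu_y\sum w_j^2$. Hence $\xi=\max_y(1-\hat\nu_y/\nu_y)$, which lies in $[0,1]$, has mean at most $c_1(\sum w_j^2)^{1/2}$.

Let $\Psi(y,h)$ be nonnegative for all values $y$ of $Y$ and all $h\ge0$, and suppose $E\Psi(Y,h)\ge d\ge0$ for all $h$. Since $\hat\nu_y\ge(1-\xi)\nu_y$, the posterior mean of $\Psi(f(x),\hat f(x))$ is at least $(1-\xi)d$. By (15), every estimator satisfies

$$E\int_{\{b=1\}}\Psi(f,\hat f)\,d\mu\ge(1-n^2/m)(1-n/m)\,t(1-c_1\sqrt\omega)\,d.\tag{16}$$

Taking $\Psi=\Phi$ and letting $m\to\infty$ proves (13).

For (14), put $\lambda=E\lambda_Y$ and $\Psi(y,h)=\Phi(y,h)-\lambda(h-1)+c_0$. For every $v>0$, convexity gives

$$\Phi(y,h)\ge\phi'(v)y+\lambda_vh.$$

Taking for $v$ a value of $Y$ with $\lambda_v\ge\lambda$ shows that $\Psi\ge0$. Taking $v=y$ and averaging shows that $E\Psi(Y,h)\ge E\phi(Y)+c_0$. Finally, $\int\Psi(f,\hat f)\,d\mu=D_\phi(f\|\hat f)+c_0$, because $\hat f$ is a density. Apply (16) with $t=1$ and let $m\to\infty$. □

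**Proof of Theorem 3.** Apply Theorem 1 to the $M$ centers, viewed as constant strategies with equal weights. Letting $\tau\to0$ and using (2) gives (8). Continuity of $\Gamma_\phi$ then gives the upper limit in (9).

Now take a pair with $r(Y,Z)\le r$ and $\kappa(Y,Z)<\kappa$. As $s\downarrow0$, $s^{-1}\log EP^{1+s}\to\kappa(Y,Z)$. So for small fixed $s$ and $t=1$ we have $\omega\to0$, and (14) gives

$$\liminf_nV_\phi(n,M_n,r)\ge E\phi(Y).$$

A pair with $\kappa(Y,Z)=\kappa$ is handled by mixing its law with a small point mass at $(1,1)$. This proves (9).

Finally, suppose the individual bound in (4) is always attainable. Then $V_\phi(n,M,r)\le Cr+B+(K\log M+\tau)/(n+1)$, and (9) shows that $(C,K,B)$ is admissible. The converse is Theorem 1. □

**Proof of Theorem 4.** For K-L loss,

$$E\phi_1(Y)-r(Y,Z)=E(P\log Z)\le E(P\log P).$$

The value $r+\kappa$ is attained by $Y=ZU$, where $Z$ and $U$ are independent with mean one, $E(Z\log Z)=\kappa$ and $E(U\log U)=r$.

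For total variation, use $|Y-1|\le|Y-Z|+|Z-P|+|P-1|$. Jensen's inequality gives $E|Z-P|\le E|Z-Y|$, and Pinsker's inequality gives $\frac12E|P-1|\le\sqrt{\kappa/2}$.

Let $\alpha<1$ and $r<1/\beta$, and take a pair allowed in (1). Put $v=\{E(Y^\alpha\mid Z)\}^{1/\alpha}$, $T=v/P\in(0,1]$ and $\rho'=Ev\le1$. Hölder's inequality gives

$$\rho^\alpha\le E(Y^\alpha Z^\beta)=E(v^\alpha Z^\beta)\le(\rho')^\alpha.$$

Define $\sigma'$ by $\rho'\log(\rho'/\sigma')=E(v\log P)$. The log-sum inequality gives $E(v\log P)\ge\rho'\log(\rho'/ET)$, so $\sigma'\le ET$. If $\rho'<1$, it also gives

$$E\{(1-T)P\log P\}\ge(1-\rho')\log\frac{1-\rho'}{1-ET}\ge(1-\rho')\log\frac{1-\rho'}{1-\sigma'}.$$

If $\rho'=1$, then $T\equiv1$. In both cases $\mathrm{kl}(\rho'\|\sigma')\le\kappa$, and so $\sigma'\ge\sigma(\rho',\kappa)\ge\sigma(\rho,\kappa)$. By Jensen's inequality,

$$EY^\alpha=E(T^\alpha P^\alpha)\ge E(vP^{-\beta})\ge\rho'(\sigma'/\rho')^\beta\ge\rho^\alpha\sigma(\rho,\kappa)^\beta.$$

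Since $E\phi_\alpha(Y)=(1-EY^\alpha)/\beta$, this is the upper bound in (10).

For the reverse bound, put $\sigma=\sigma(\rho,\kappa)$. For $0<\gamma<1$ let

$$(Y_0,Z_0)=\begin{cases}(\rho/\sigma,\ 1/\sigma)&\text{with probability }\sigma,\\ \big(\tfrac{1-\rho}{(1-\sigma)\gamma},\ 0\big)&\text{with probability }(1-\sigma)\gamma,\\ (0,0)&\text{otherwise,}\end{cases}$$

and define

$$(Y,Z)=(1-\gamma)(Y_0,Z_0)+\gamma(1,1).\tag{17}$$

Then $r(Y_0,Z_0)=r$ and $\kappa(Y_0,Z_0)=\kappa$. By convexity, the pair $(Y,Z)$ is allowed in (1). Moreover,

$$EY^\alpha\le\rho^\alpha\sigma^\beta+\gamma^\beta+\gamma^\alpha.$$

Letting $\gamma\to0$ proves (10). The case $r\ge1/\beta$ follows from monotonicity and $\Gamma_\alpha\le1/\beta$. □

**Proof of Theorem 5.** By the definitions and (5), for every $r\ge0$,

$$V_\phi(n,M,r)-Cr\le\mathscr E_\phi(C)\le\Delta_\phi(C,\kappa).\tag{18}$$

Below, $\varepsilon\in(0,1)$ is fixed and is sent to zero at the end. For pairs whose $P$ tends uniformly to 1, Taylor expansion gives $EP^{1+s}-1\sim s(1+s)\kappa(Y,Z)$. If also $\kappa(Y,Z)\le(1-\varepsilon+o(1))\kappa$, then the choice $s=\varepsilon$, $t=1$ in Lemma 2 yields

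$$\omega^{1+\varepsilon}\le M^{-\varepsilon^3+o(1)}.\tag{19}$$

*Part 1.* The upper bound follows from (18) and Theorem 4. For the lower bound, let $Y=Z=1\pm a$ with equal probabilities, where $a^2=2(1-\varepsilon)\kappa$. Then $r(Y,Z)=0$, $\kappa(Y,Z)\sim a^2/2$, $d(Y)=a/2$ and $c_1=2$. Apply (13) and (19).

*Part 2.* The upper bound is Theorem 2. For the lower bound, put $C=C_\alpha(\eta)$ and $v=1/(1-\eta)$. For small $u>0$ put

$$\rho=1-u,\qquad\sigma=1-vu,\qquad r_0=(1-\rho^\alpha)/\beta,\qquad\kappa_0=\mathrm{kl}(\rho\|\sigma).$$

As $u\to0$, (10) gives

$$r_0\sim\alpha u/\beta,\qquad\kappa_0\sim u(v-1-\log v),\qquad\Gamma_\alpha(r_0,\kappa_0)\sim u(v+\alpha/\beta).$$

Choose pairs allowed at $(r_0,\kappa_0)$ with $E\phi_\alpha(Y)\sim\Gamma_\alpha(r_0,\kappa_0)$. Direct minimization gives

$$d(Y)=(\alpha/\beta)\{1-(EY^\alpha)^{1/\alpha}\}\sim E\phi_\alpha(Y).$$

Since $v-1=\eta v$, it follows that

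$$\frac{d(Y)-Cr_0}{\kappa_0}\longrightarrow\frac{v-\eta^{-1}\log v}{v-1-\log v}=\frac1\eta.$$

Fix one of these pairs and put $t=(1-\varepsilon)\kappa/\kappa_0$, which is eventually at most 1. Choose $s$ so small that $(1-\varepsilon)(EP^{1+s}-1)<s\kappa_0$. Then $\omega$ is at most a fixed negative power of $M$. By (13) and (18),

$$\liminf\frac{\mathscr E_\alpha(C)}{\kappa}\ge(1-\varepsilon)\frac{d(Y)-Cr_0}{\kappa_0}.$$

Now let $u\to0$.

*Part 3.* For $0<r<2$, put $\rho=(1-r/2)^2$, $\sigma=\sigma(\rho,\kappa)$ and $x=\rho-\sigma$. Formula (10) becomes

$$\Gamma_{1/2}(r,\kappa)-2r=-\frac{r^2}2+\frac{2\sqrt\rho}{\sqrt\rho+\sqrt\sigma}\,x.\tag{20}$$

From $\kappa=\int_\sigma^\rho(\rho-p)\{p(1-p)\}^{-1}dp$ we obtain

$$2\kappa\sigma(1-\rho)\le x^2\le2\kappa(1-\rho+x).\tag{21}$$

Since $1-\rho\le r$, this gives $x\le\sqrt{2r\kappa}+2\kappa$. So (20) can be nonnegative only if $r=O(\kappa^{1/3})$, and in that range the factor multiplying $x$ tends uniformly to 1. For $r\ge2$ the left side of (20) is negative. Therefore

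$$\Delta_{1/2}(2,\kappa)\le(1+o(1))\max_{r>0}\{\sqrt{2r\kappa}-r^2/2\}=(1+o(1))\tfrac32(\kappa/2)^{2/3}.$$

The maximum is attained at $r_*=(\kappa/2)^{1/3}$.

For the lower bound, take the pair (17) at the point $(r_*,(1-\varepsilon)\kappa)$, with $\gamma=n^{-2}$. By (21), now $x\sim2\sqrt{1-\varepsilon}\,r_*^2=o(1-\rho)$. Thus $P\to1$ uniformly and (19) applies. By (20),

$$E\phi_{1/2}(Y)-2r_*\ge\big(2\sqrt{1-\varepsilon}-\tfrac12+o(1)\big)r_*^2-4/n.$$

The values of $Y$ and their probabilities lie between fixed powers of $n$, so $c_0$ and $c_1$ grow at most polynomially. Since $\log M/\log n\to\infty$, the error term in (14) is $o(1/n)$. As $1/n=o(r_*^2)$, the lower bound follows from (18).

*Part 4.* Use (17) with $r=2-C$, $\rho=(1-r/2)^2$ and $\sigma=\rho$. Then $P\equiv1$, so $\omega\to0$ for each fixed $\gamma$. As $\gamma\to0$,

$$E\phi_{1/2}(Y)-Cr\longrightarrow2r-r^2/2-Cr=(2-C)^2/2.$$

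Apply (14) and (18). □
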